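\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathrm{D}}

\begin{document}

\title{\LARGE \textbf{The Information in Event Times of Impulsive Control\\ with Actuation Delays and Periodic Event Detection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much the event times of an impulsive controller reveal about the initial state. The controller has an actuation delay, compares the state norm periodically with an exponentially decaying threshold, and is assumed to keep the norm below a constant multiple of that threshold. For linear systems and all but countably many decay rates, the information almost surely equals, up to a sublinear error, half the log-determinant of a Gramian obtained by replaying the event times in open loop. At an exceptional rate the formula can fail. For the same rates and smooth nonlinear systems with invertible impulses, the information per test is almost surely the sum of the positive Lyapunov exponents of the linearized replay, provided the replay is Lyapunov regular. We also determine the fast-detection limit of the information rate near a stable cycle of continuous event detection. Examples show that arbitrarily fast periodic detection can create entropy, and that it can remove it.
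\end{abstract}

\section{Introduction}\label{Sec1}

\IEEEPARstart{A}{n} impulsive controller acts through instantaneous jumps of the state and leaves the plant uncontrolled in between. Once the jump law is chosen, the remaining decision is when to jump. A time-triggered controller uses one schedule for all initial states. An event-triggered controller lets the state decide. Its schedule is therefore a message about the initial state, which can be read by anyone who observes the traffic.

In \cite{ZB}, Zhang and Braverman triggered delayed impulses by comparing a Lyapunov function with a threshold $ae^{-bt}$. They gave conditions for stability and for the absence of Zeno behavior under both continuous and periodic event detection, and they noted that the impulse times vary with the initial state. Related schemes were studied for discrete-time systems in \cite{ZB2} and for networks in \cite{ASZ}. These stability results leave two questions open. How varied are the schedules that such a controller produces? Does fast periodic detection produce the same variety as continuous detection?

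Event sequences have mainly been studied for linear sample-and-hold loops with relative thresholds. The planar case was analyzed in \cite{PSH}. The work closest to ours is \cite{GM}, where Gleizer and Mazo defined an entropy of the traffic and bounded it from above by means of finite abstractions. They proved that a periodic pattern to which a stabilizing periodic trigger converges can be reused as a fixed schedule. They also observed, for one sampling period, chaotic traffic in a loop that has a stable pattern under continuous detection. The use of event times to convey information was studied in \cite{KTCF}. Lower bounds by volume counting are standard in data-rate theory \cite{TM} and for switched systems \cite{DJM}. We know of no published result that matches such a lower bound with an upper bound for the triggers of \cite{ZB} or \cite{GM}.

For smooth dynamics, the model for such an equality is Pesin's entropy formula \cite{Pesin}. Periodic detection makes the dynamics discontinuous. For piecewise affine maps, the general upper bound on entropy contains an extra term caused by orbits that meet the discontinuities repeatedly \cite{Buzzi,KR1}, and even contractions can have positive entropy \cite{KR2}. In \cite{GP}, this term was shown to vanish for almost every parameter in certain families of contractions. Our main observation is that the decaying threshold of \cite{ZB} supplies a suitable parameter without any contraction assumption: for all but countably many $b$, a linear trajectory in $\R^n$ can lie exactly on the threshold at no more than $n(n+1)/2$ tests.

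In this paper, we take the Euclidean norm as the Lyapunov function and assume that it stays below a constant multiple of the threshold. The contributions are as follows. (a) For linear systems of any dimension and all but countably many $b$, we find the information in the event times up to a sublinear error, for almost every initial state. No invariant measure or convergence of averages is assumed. (b) For $C^2$ systems with invertible impulses and the same $b$, we obtain Pesin's formula at almost every initial state whose schedule is Lyapunov regular. (c) Near a stable transversal cycle of continuous detection, with invertible contracting impulses, we compute the limit of the information rate as the sampling period and the threshold amplitude tend to zero, avoiding exceptional parameters. The limit can be positive.

\textit{Notation}. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\B$ for the open unit ball of $\R^n$, $\vol$ for Lebesgue measure, and $\D$ for the derivative. Let $t^+=\max\{t,0\}$ and $\ln^+t=\ln\max\{t,1\}$. For a matrix $\Lambda$ with eigenvalues $\lambda_1,\dots,\lambda_n$, let $H(\Lambda)=\sum_i\ln^+|\lambda_i|$. A matrix is antistable if all its eigenvalues have positive real parts. For $y\in\R^2$, $y^\perp$ is $y$ rotated by a right angle.

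\section{Preliminaries}\label{Sec2}

We study the system of \cite{ZB},
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x(t)=f(x(t)),\quad t\neq t_k+\tau,\\
\Delta x(t_k+\tau)=g(x(t_k)),\\
x(0)=x_0\in\R^n,
\end{array}\right.
\end{equation}
where $t_k$ are the event times, $\tau>0$ is the actuation delay, and solutions are right continuous. Fix $a,b>0$ and let $\|x_0\|<a$. An event occurs whenever the test
\begin{equation}\label{test}
\|x(t)\|\ge ae^{-bt}
\end{equation}
is run and is positive. Under \emph{continuous detection}, it is run at all times outside the intervals $(t_k,t_k+\tau)$. Under \emph{periodic detection} with sampling period $\delta$, it is run at times $0=s_0<s_1<\cdots$. Writing $w_j=1$ for a positive test at $s_j$ and $w_j=0$ otherwise, we have
\begin{equation}\label{clock}
s_{j+1}=s_j+\ell_{w_j},\qquad \ell_0=\delta,\qquad \ell_1=\delta\lceil\tau/\delta\rceil\ \text{ or }\ \ell_1=\tau+\delta .
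\end{equation}
The two choices of $\ell_1$ give the two periodic triggers of \cite{ZB}, with a fixed sampling grid and with a grid restarted at each impulse. We fix either one. In both cases $\max\{\tau,\delta\}\le\ell_1\le\tau+\delta$.

\begin{assumption}\label{A1}
The maps $f$ and $g$ are $C^2$, globally Lipschitz, and vanish at the origin.
\end{assumption}

Let $\varphi_t$ be the flow of $f$, $A=\D f(0)$ and $C=\D g(0)$. The system is \emph{linear} if $f(x)=Ax$ and $g(x)=Cx$.

\begin{assumption}\label{A2}
There is $K\ge1$ such that $\|x(s_j)\|\le Kae^{-bs_j}$ for all $j$ and all $\|x_0\|<a$.
\end{assumption}

\begin{assumption}\label{A3}
On the closed ball of radius $3Ka$, the map $\varphi_\tau+g$ is injective and has an invertible derivative.
\end{assumption}

\begin{remark}
Assumption~\ref{A2} is established in the proof of \cite[Theorem~2]{ZB}, under the hypotheses of that theorem with $V(x)=\|x\|$. Any positive definite quadratic $V$ reduces to \eqref{test} by a linear change of coordinates and a square root. Assumption~\ref{A3} holds if $e^{A\tau}+C$ is invertible and $Ka$ is small. It is not needed for the main formula on linear systems.
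\end{remark}

We use the normalized state $y(t)=a^{-1}e^{bt}x(t)$, for which the test reads $\|y\|\ge1$. Put $\Phi_0=\varphi_\delta$ and $\Phi_1=\varphi_{\ell_1-\tau}\circ(\varphi_\tau+g)$. The samples $y_j=y(s_j)$ satisfy $y_{j+1}=F_{w_j,s_j}(y_j)$, where
\[
F_{i,s}(y)=a^{-1}e^{b(s+\ell_i)}\Phi_i(ae^{-bs}y).
\]
Define
\[
A_b=A+bI,\qquad M=e^{b\tau}(e^{A\tau}+C),\qquad M_0=e^{A_b\delta},\qquad M_1=e^{A_b(\ell_1-\tau)}M .
\]
Then $F_{i,s}(0)=0$ and $\D F_{i,s}(0)=M_i$. Since $\Phi_i$ is $C^2$,
\begin{equation}\label{almostlinear}
\|\D F_{i,s}(y)-M_i\|=O(e^{-bs})\quad\text{uniformly for $y$ in bounded sets}.
\end{equation}

Any binary word $w$ determines times $s_j$ by \eqref{clock} and can be applied in open loop to any initial state. We call this a \emph{replay} of $w$. The replay and its linearization are
\[
\Psi^w_j=F_{w_{j-1},s_{j-1}}\circ\cdots\circ F_{w_0,s_0},\qquad P^w_j=M_{w_{j-1}}\cdots M_{w_0},
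\]
both being the identity for $j=0$. We omit the superscript when $w$ is the word generated in closed loop by the initial state under discussion.

\begin{definition}
For $y\in\B$, the \textbf{cell} $Z_N(y)$ is the set of normalized initial states in $\B$ whose first $N$ tests have the same outcomes as those of $y$. The \textbf{information} in these tests is
\[
\I_N(y)=-\ln\frac{\vol Z_N(y)}{\vol\B}.
\]
The set of words of length $N$ generated by points of $\B$ is denoted by $\mathcal W_N$.
\end{definition}

The mean of $\I_N$ is the Shannon entropy of the first $N$ outcomes for a uniformly distributed initial state. Our goal is to compute $\I_N$ up to $o(N)$. This requires excluding some parameters. Let $d=n(n+1)/2$.

\begin{definition}
The pair $(b,\delta)$ is \textbf{resonant} if there are a binary word $w$ and a vector $z\in\R^n$ such that $\|P_j^wz\|=1$ for $d+1$ distinct indices $j$.
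\end{definition}

\begin{lemma}\label{Lres}
Fix $A$, $C$ and $\tau$.
\begin{itemize}
\item[(i)] For each $\delta$, the pair $(b,\delta)$ is resonant for at most countably many $b$.
\item[(ii)] For each $b$ outside a countable set, it is resonant for at most countably many $\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
There are countably many choices of a finite word $w$ and indices $j_0<\dots<j_d$, so we may fix one. The quadratic forms $Q_i(z)=e^{-2bs_{j_i}}\|P^w_{j_i}z\|^2$ do not depend on $b$. The space of quadratic forms on $\R^n$ has dimension $d$. Hence $\sum_{i=0}^dc_iQ_i=0$ for some $c\ne0$ independent of $b$. If $\|P^w_{j_i}z\|=1$ for all $i$, then
\begin{equation}\label{expsum}
\sum_{i=0}^d c_ie^{-2bs_{j_i}}=0 .
\end{equation}
The times $s_{j_i}$ are distinct, so \eqref{expsum} has finitely many real solutions $b$. This proves (i).

For (ii), treat each of the formulas $\ell_1=\tau+\delta$ and $\ell_1=m\delta$, $m=1,2,\dots$, separately. With each formula, the forms $Q_i$ and the times $s_{j_i}$ extend analytically to all $\delta>0$. Real analytic functions on $(0,\infty)$ form an integral domain, so $c$ can be chosen analytic in $\delta$, with $c(\delta_0)\ne0$ for some $\delta_0$. For all but finitely many $b$, the left side of \eqref{expsum} is nonzero at $\delta_0$. Its zeros in $\delta$ are then isolated.
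\end{proof}

\section{Periodic Event Detection}\label{Sec3}

In this section, we compare the cell of $y$ with the set of states that follow $y$ when its word $w$ is replayed:
\[
R_N(y,r)=\{y'\in\R^n:\ \|\Psi^w_j(y')-\Psi^w_j(y)\|\le r\ \text{ for }0\le j\le N\}.
\]
Assumption~\ref{A2} gives
\begin{equation}\label{easy}
Z_N(y)\subset R_N(y,2K).
\end{equation}
The difficulty is the opposite comparison, since repeated tests could cut a replay set into exponentially many cells. We call $y\in\B$ \emph{typical} if for every $\varepsilon>0$ there is $r\in(0,1]$ such that
\begin{equation}\label{typical}
\vol Z_N(y)\ge e^{-\varepsilon N}\vol R_N(y,r)\quad\text{for all large }N .
\end{equation}

\begin{lemma}\label{Loverlap}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $(b,\delta)$ be nonresonant. For every $\varepsilon>0$ there are $r\in(0,1]$ and $c>0$ such that
\begin{equation}\label{overlap}
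\sum_{w\in\mathcal W_N}\vol R_N(y^w,r)\le ce^{\varepsilon N}
\end{equation}
for all $N$ and all choices of points $y^w\in\B$ generating $w$. Moreover, almost every $y\in\B$ is typical.
\end{lemma}

\begin{proof}
Choose $L$ with $2^d\le e^{\varepsilon L}$. There is $r\in(0,1]$ such that, for every word $v$ of length $L$ and every $\|z\|\le K+1$,
\begin{equation}\label{nearhit}
\#\{0\le i<L:\ |\,\|P_i^vz\|-1|\le2r\}\le d .
\end{equation}
Otherwise, we could let $r\to0$, pass to a subsequence along which $v$ and $d+1$ offending indices are fixed and $z$ converges, and obtain a resonance. By \eqref{almostlinear} and $s_j\ge j\delta$, there is $j_*$ such that, from index $j_*$ on, any replay of at most $L$ steps from a point $\|z\|\le K+1$ stays within $r$ of the linearized replay from $z$.

Fix $y'\in\R^n$, and let $\mathcal T$ be the set of $w\in\mathcal W_N$ with $y'\in R_N(y^w,r)$. The prefixes of these words form a binary tree whose leaves are the elements of $\mathcal T$. For $w\in\mathcal T$ we have $\|\Psi_j^w(y')\|\le K+1$ for all $j\le N$.

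Suppose that the path of $w$ branches at index $j$, that is, some $\tilde w\in\mathcal T$ first differs from $w$ in position $j$. The point $\Psi_j^w(y')=\Psi_j^{\tilde w}(y')$ lies within $r$ of both $\Psi_j^w(y^w)$ and $\Psi_j^{\tilde w}(y^{\tilde w})$. One of these has norm at least $1$ and the other has norm less than $1$. Thus $|\,\|\Psi_j^w(y')\|-1|\le r$. By \eqref{nearhit}, any $L$ consecutive indices from $j_*$ on contain at most $d$ branchings of this path.

A binary tree with at most $m$ branchings on each path has at most $2^m$ leaves. Therefore
\[
\#\mathcal T\le2^{\,j_*+d\lceil N/L\rceil}\le2^{\,j_*+d}e^{\varepsilon N}.
\]
All the sets $R_N(y^w,r)$ lie in $2\B$. Integrating this bound over $y'\in2\B$ gives \eqref{overlap}.

Finally, consider the cells that contain a point $y$ with $\vol Z_N(y)<e^{-2\varepsilon N}\vol R_N(y,r)$. Choosing such a point as $y^w$ in each of them, we see from \eqref{overlap} that their total volume is at most $ce^{-\varepsilon N}$. The Borel--Cantelli lemma, applied for a sequence $\varepsilon\to0$, shows that almost every point is typical.
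\end{proof}

For a word $w$ of length $N$, define
\[
W_N=\sum_{j=0}^N(P_j^w)^{\mathrm T}P_j^w,\qquad G_N(w)=\tfrac12\ln\det W_N .
\]
The number $G_N$ can be computed from the observed event times without knowing the state. We write $G_N(y)$ for its value on the word of $y$. Let $q_j=w_0+\dots+w_{j-1}$ be the number of events before $s_j$. If $M$ is invertible, then $J_j=|\det P_j|$ satisfies
\begin{equation}\label{det}
\ln J_j=(\tr A+nb)s_j-\kappa q_j,\qquad \kappa=-\ln|\det(I+e^{-A\tau}C)| .
\end{equation}

\begin{theorem}\label{Th1}
Let system \eqref{sys} be linear, and let Assumption~\ref{A2} hold.
\begin{itemize}
\item[(i)] For every $y\in\B$, $\ \I_N(y)\ge G_N(y)-\frac n2\ln(K^2(N+1))$.
\item[(ii)] If $(b,\delta)$ is nonresonant, then
\begin{equation}\label{main}
\frac{\I_N-G_N}{N}\to0\quad\text{almost everywhere on $\B$ and in }L^1(\B),
\end{equation}
and
\begin{equation}\label{kraft}
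\sum_{w\in\mathcal W_N}e^{-G_N(w)}=e^{o(N)} .
\end{equation}
\item[(iii)] If $n=2$, $M$ is invertible and $A_b$ is antistable, then
\begin{equation}\label{planar}
G_N(y)=\max_{j\le N}\big[(\tr A+2b)s_j-\kappa q_j\big]+O(\ln N),
\end{equation}
uniformly for $y\in\B$ bounded away from the origin.
\end{itemize}
\end{theorem}

\begin{proof}
The ellipsoid $\{z:z^{\mathrm T}W_Nz\le t^2\}$ has volume $t^ne^{-G_N}\vol\B$. By Assumption~\ref{A2}, it contains $Z_N(y)$ when $t^2=K^2(N+1)$. This proves (i).

For $t=r$, the translate of this ellipsoid by $y$ is contained in $R_N(y,r)$. Hence
\begin{equation}\label{ellipsoid}
\vol R_N(y,r)\ge r^ne^{-G_N(y)}\vol\B .
\end{equation}
By \eqref{typical} and \eqref{ellipsoid}, $\limsup(\I_N-G_N)/N\le0$ at every typical point. With (i) and Lemma~\ref{Loverlap}, this gives convergence almost everywhere. The upper bound in \eqref{kraft} follows from \eqref{overlap} and \eqref{ellipsoid}. The lower bound follows from (i), because the cells partition $\B$. Denoting the mean over $\B$ by $\mathbb E$, Jensen's inequality gives
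\[
\mathbb E(\I_N-G_N)\le\ln\mathbb E\,e^{\I_N-G_N}\le\ln\sum_{w\in\mathcal W_N}e^{-G_N(w)}=o(N).
\]
The negative part of $\I_N-G_N$ is $O(\ln N)$ by (i), so convergence in $L^1$ follows.

It remains to prove (iii). After an event, $\|y_{j+1}\|\ge\|M_1^{-1}\|^{-1}$, and the powers of $M_0^{-1}$ are bounded. Thus $\|y_j\|$ lies between two positive constants. Let $u_j=y_j/\|y_j\|$ and write $P_ju_0^\perp=\beta_jy_j+\gamma_ju_j^\perp$. Comparing areas gives $|\gamma_j|=J_j\|y_0\|/\|y_j\|=O(J_j)$. Applying $M_{w_j}$ gives $\beta_{j+1}=\beta_j+O(|\gamma_j|)$. With $J^*=\max_{j\le N}J_j$, we get
\[
\|P_ju_0\|=O(1),\qquad\|P_ju_0^\perp\|=O(NJ^*)\qquad(j\le N).
\]
Hadamard's inequality in the basis $u_0,u_0^\perp$ yields $\det W_N=O(N^4(J^*)^2)$. Conversely, $W_N-P_j^{\mathrm T}P_j$ is positive semidefinite for each $j\le N$, so $\det W_N\ge(J^*)^2$. Now \eqref{planar} follows from \eqref{det}.
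\end{proof}

\begin{remark}
Part (i) is the usual volume argument \cite{TM,DJM} and holds for any scheduling rule satisfying Assumption~\ref{A2}. The new content is (ii): the threshold trigger reveals asymptotically no more than this minimum. Since $W_N-I$ is positive semidefinite,
\[
\max_{j\le N}\ln\|P_j\|\le G_N\le n\max_{j\le N}\ln\|P_j\|+\tfrac n2\ln(N+1).
\]
So, in the setting of (ii), the following equivalence holds for almost every initial state. Its event times have zero information rate if and only if, used as a fixed schedule, they make every solution decay at every exponential rate below $b$. In \cite[Proposition~9]{GM}, reusability was proved for periodic limit patterns of sample-and-hold loops.
\end{remark}

\begin{remark}
Under the hypotheses of (ii) and (iii), almost every initial state that has an event rate $\nu=\lim q_j/s_j$ has information rate $(\tr A+2b-\kappa\nu)^+$ per unit time. Suppose also that $\|M\|<1$ and that the eigenvalues of $A$ have imaginary parts $\pm\omega$ with $\omega>0$. Then $\nu^*=(\tr A+2b)/\kappa$ lies in $(0,1/\tau)$ and is the infimum of the impulse rates of periodically repeated schedules with decay rate $b$. Indeed, the determinant excludes lower rates. Conversely, for large $k$, spread $k$ events evenly over a time $k/\nu^*-\pi/\omega$. Since $e^{A_b\pi/\omega}$ is a negative multiple of $I$, a further pause of at most $\pi/\omega$ makes the normalized transition matrix $P$ traceless. Then $P^2=-(\det P)I$ with $|\det P|\le1$. The information rate is therefore $\kappa(\nu^*-\nu)^+$: exactly $\kappa$ per impulse saved, and zero if none is saved.
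\end{remark}

For nonlinear systems, the ellipsoids are replaced by the following estimate. Its proof adapts the cone argument behind the volume lemma of Bowen and Ruelle \cite{BR} to sequences of maps with neutral directions.

\begin{lemma}\label{Lvolume}
For every $\Lambda\in\R^{n\times n}$ and $\varepsilon>0$ there is $\eta=\eta(\Lambda,\varepsilon)>0$ with the following property. Let Assumptions~\ref{A1}--\ref{A3} hold, and let $y\in\B$. Suppose that there are indices $j_1<j_2<\cdots$ with bounded gaps and invertible matrices $S_k$ with $\|S_k^{\pm1}\|\le e^{o(k)}$ such that
\[
\limsup_{k\to\infty}\|S_{k+1}^{-1}P_{j_{k+1}}P_{j_k}^{-1}S_k-\Lambda\|<\eta .
\]
Then $\liminf\I_{j_k}(y)/k\ge H(\Lambda)-\varepsilon$. If $y$ is typical, then also $\limsup\I_{j_k}(y)/k\le H(\Lambda)+\varepsilon$.
\end{lemma}

\begin{proof}
By \eqref{easy}, \eqref{typical} and $j_m=O(m)$, it suffices to show that for each $r\in(0,2K]$,
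\begin{equation}\label{goal}
\limsup_{m\to\infty}\big|m^{-1}\ln\vol R_{j_m}(y,r)+H(\Lambda)\big|\le\varepsilon .
\end{equation}

Multiply each nonlinear part $F_{i,s}-M_i$ by a fixed smooth cutoff function that equals one on a neighborhood of the closed ball of radius $3K$. This changes neither the orbit of $y$ nor the sets in \eqref{goal}, and it makes \eqref{almostlinear} hold on all of $\R^n$. Let $\mathcal F_k$ be the replay map from index $j_k$ to index $j_{k+1}$, written in the coordinates $z_k=S_k^{-1}y_{j_k}$. The nonlinear parts decay exponentially, the matrices $S_k^{\pm1}$ are subexponential, and the gaps are bounded. Hence there is $k_0$ such that $\|\D\mathcal F_k-\Lambda\|\le\eta$ on $\R^n$ for all $k\ge k_0$.

Split $\R^n=E^u\oplus E^c$ into the spectral subspaces of $\Lambda$ for $|\lambda|>1$ and $|\lambda|\le1$. For a small $\gamma\in(0,\varepsilon/(2n))$, there is a norm $|v|=\max\{|v^u|,|v^c|\}$ such that
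\[
|\Lambda v^u|\ge(1+\gamma)|v^u|,\qquad|\Lambda v^c|\le(1+\gamma/3)|v^c| .
\]
Take $\eta$ so small that $\D\mathcal F_k-\Lambda$ has norm at most $\gamma/3$ with respect to $|\cdot|$. Let $v_k$ be the difference of two orbits of the maps $\mathcal F_k$, or a tangent vector carried along an orbit. We always have $|v^c_{k+1}|\le(1+2\gamma/3)|v_k|$. If $v_k$ is in the cone $|v^u|\ge|v^c|$, then $|v_{k+1}^u|\ge(1+2\gamma/3)|v_k|$. The cone is therefore invariant, and $|v_k|$ does not decrease inside it. Treating the indices before and after entry into the cone separately, we obtain
\begin{equation}\label{twopoint}
|v_k|\le\max\{|v_m^u|,\ e^{\gamma(k-k_0)}|v^c_{k_0}|\}\qquad(k_0\le k\le m).
\end{equation}

For orbits $(z_k')$ of the maps $\mathcal F_k$, define $\Theta_m(z'_{k_0})=(z_m')^u+(z'_{k_0})^c$. By \eqref{twopoint} with $k=k_0$, this $C^1$ map does not decrease distances. It is thus injective with invertible derivative, and its image is both open and closed. So it is a diffeomorphism of $\R^n$.

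The Jacobian of $\Theta_m$ is the determinant of $v\mapsto(\D\mathcal F_{m-1}\cdots\D\mathcal F_{k_0}v)^u$ on $E^u$. By invariance of the cone, the image of $E^u$ at stage $k$ is the graph of a map $\Gamma_k:E^u\to E^c$ of norm at most one. The Jacobian is therefore the product of the determinants of the maps $v\mapsto(\D\mathcal F_k(v+\Gamma_kv))^u$. Each of these maps is within $O(\eta)$ of $\Lambda|_{E^u}$. After decreasing $\eta$, each determinant has modulus between $e^{H(\Lambda)-\varepsilon/2}$ and $e^{H(\Lambda)+\varepsilon/2}$. Both restrictions on $\eta$ depend only on $\Lambda$ and $\varepsilon$.

Let $\Omega_m(t)=\{z'_{k_0}:|z'_k-z_k|\le t\text{ for }k_0\le k\le m\}$. By \eqref{twopoint}, the set $\Theta_m(\Omega_m(t))$ lies between the balls of radii $te^{-\gamma m}$ and $t$ about $\Theta_m(z_{k_0})$. Hence, uniformly in $t>0$,
\begin{equation}\label{omega}
|\ln\vol\Omega_m(t)-n\ln t+mH(\Lambda)|\le\varepsilon m+O(1).
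\end{equation}

By Assumption~\ref{A3}, the fixed map $S_{k_0}^{-1}\Psi_{j_{k_0}}$ is a local diffeomorphism at $y$. It is also injective on the compact set $R_{j_{k_0}}(y,2K)$, where the modulus of its Jacobian lies between positive constants. The single steps are uniformly Lipschitz, the gaps are bounded, and $\max_{k\le m}\|S_k^{\pm1}\|\le e^{o(m)}$. Consequently, the image of $R_{j_m}(y,r)$ under this map lies between $\Omega_m(1/\rho_m)$ and $\Omega_m(\rho_m)$ for some $\rho_m=e^{o(m)}$. Now \eqref{omega} gives \eqref{goal}.
\end{proof}

Recall that $(P_j)$ is \emph{Lyapunov regular} with exponents $\chi_1,\dots,\chi_n$ if there is a basis $v_1,\dots,v_n$ such that $j^{-1}\ln\|P_jv_i\|\to\chi_i$ for each $i$ and $j^{-1}\ln J_j\to\sum_i\chi_i$.

\begin{theorem}\label{Th2}
Let Assumptions~\ref{A1}--\ref{A3} hold, and let $(b,\delta)$ be nonresonant. For almost every $y\in\B$, the following statements hold.
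\begin{itemize}
\item[(i)] If $(P_j)$ is Lyapunov regular with exponents $\chi_i$, then $\I_N(y)/N\to\sum_i\chi_i^+$.
\item[(ii)] If $n=2$, $A_b$ is antistable, and $\nu=\lim q_j/s_j$ exists, then $\I_N(y)/s_N\to(\tr A+2b-\kappa\nu)^+$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $y\neq0$ be typical. We apply Lemma~\ref{Lvolume} with $j_k=k$ and arbitrary $\varepsilon$.

For (i), let $S_j$ have columns $e^{-j\chi_i}P_jv_i$. Both $\|S_j\|$ and $|\det S_j|$ are $e^{o(j)}$, so $\|S_j^{-1}\|\le e^{o(j)}$ by Cramer's rule. Moreover, $S_{j+1}^{-1}M_{w_j}S_j=\mathrm{diag}(e^{\chi_1},\dots,e^{\chi_n})$, and (i) follows.

For (ii), the identity $s_j=\delta j+(\ell_1-\delta)q_j$ and the bounds $\delta\le s_j/j\le\ell_1$ show that $s_j/j$ has a positive limit $\bar s$. By \eqref{det},
\[
j^{-1}\ln J_j\to\chi:=\bar s\,(\tr A+2b-\kappa\nu).
\]
We next check that $\inf_j\|y_j\|>0$. No $y_j$ vanishes, by injectivity. For large $j$, \eqref{almostlinear} shows that a step with $w_j=0$ does not decrease a norm in which $M_0$ is expanding, and that a step with $w_j=1$ ends at a point of norm at least $\frac12\|M_1^{-1}\|^{-1}$. This proves the claim.

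Let $m_j$ be the least concave majorant of the sequence $|\ln J_j-j\chi|+\sqrt j$. This sequence is $o(j)$, so $m_j=o(j)$ and $m_{j+1}-m_j\to0$. Put
\[
\rho_j=e^{-j\chi-m_j}\det P_j,\qquad S_j=\big[\,y_j\quad\rho_jy_j^\perp/\|y_j\|^2\,\big].
\]
Then $\det S_j=\rho_j\to0$ and $\|S_j^{\pm1}\|\le e^{o(j)}$. Consider $\Lambda_j=S_{j+1}^{-1}M_{w_j}S_j$. Its first column tends to $(1,0)^{\mathrm T}$, since $M_{w_j}y_j=y_{j+1}+O(e^{-bs_j})$. Its upper right entry is $O(|\rho_j|)$, since the first row of $S_{j+1}^{-1}$ is $y_{j+1}^{\mathrm T}/\|y_{j+1}\|^2$. Its determinant is $e^{\chi+m_{j+1}-m_j}$. Thus $\Lambda_j\to\mathrm{diag}(1,e^\chi)$, and Lemma~\ref{Lvolume} gives $\I_N/N\to\chi^+$. Dividing by $\bar s$ proves (ii).
\end{proof}

\begin{remark}
We do not claim that regularity, or the existence of an event rate, holds almost everywhere. Theorem~\ref{Th1} and Theorem~\ref{Th3} below need neither hypothesis.
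\end{remark}

\section{Comparison with Continuous Event Detection}\label{Sec4}

In this section, we let the sampling period tend to zero. We assume that $M$ is invertible and $\|M\|<1$. The latter is the condition $\rho e^{b\tau}<1$ of \cite{ZB} for the linearized system.

We first describe that system under continuous detection. For $z\in\B$, let $\sigma(z)$ be the first time $s$ at which $e^{A_bs}z$ reaches the unit sphere, and let $\xi(z)$ be the point reached. Call $z$ \emph{transversal} if $\sigma(z)<\infty$ and $\xi(z)^{\mathrm T}A_b\xi(z)>0$. By the implicit function theorem, the transversal points form an open set on which $\sigma$ and $\xi$ are smooth. If an event occurs at the unit vector $u$, then the next one occurs after a time $\tau+\sigma(Mu)$, at
\[
\Pi(u)=\xi(Mu)=Y(u)u,\qquad Y(u)=e^{A_b\sigma(Mu)}M .
\]
A \emph{stable cycle} is a periodic orbit $u_1,\dots,u_p$ of $\Pi$ such that each $Mu_i$ is transversal and the derivative of $\Pi^p$ along the sphere at $u_1$ has spectral radius less than one. Its \emph{basin} consists of the initial states in $\B$ all of whose crossings are transversal and whose event states converge to the cycle. The basin is open and contains $Mu_1$. Define
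\[
T=\sum_{i=1}^p(\tau+\sigma(Mu_i)),\qquad\Lambda=Y(u_p)\cdots Y(u_1),\qquad h_*=H(\Lambda)/T .
\]

\begin{theorem}\label{Th3}
Let Assumption~\ref{A1} hold, let $M$ be invertible with $\|M\|<1$, and let $U$ be a compact subset of the basin of a stable cycle. For every $\varepsilon>0$ and all sufficiently small $a$ and $\delta$, system \eqref{sys} with periodic detection satisfies
\[
\liminf_{N\to\infty}\frac{\I_N(y)}{s_N}\ge h_*-\varepsilon\quad\text{for every }y\in U .
\]
If, in addition, $(b,\delta)$ is nonresonant, then
\[
\limsup_{N\to\infty}\frac{\I_N(y)}{s_N}\le h_*+\varepsilon\quad\text{for almost every }y\in U .
\]
For linear systems, $a$ is arbitrary.
\end{theorem}

\begin{proof}
In this proof, $o(1)$ refers to $(a,\delta)\to0$ and is uniform in time. For linear systems, the normalized dynamics do not depend on $a$.

On the closed ball of radius $2$, we have $\D F_{0,s}=I+o(1)$ and $\D F_{1,s}=M+o(1)$. For small $a$ and $\delta$, it follows that $\|F_{0,s}(y)\|\le2\|y\|$ and $\|F_{1,s}(y)\|\le\|y\|$ there. Hence Assumption~\ref{A2} holds with $K=2$. Assumption~\ref{A3} holds for small $a$ by the inverse function theorem.

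Next, we compare the two kinds of detection over one event. Suppose that, at time $0$ or at an impulse time, the normalized state is $z+O(a+\delta)$, with $z$ in a fixed compact set of transversal points. For each small $\gamma>0$, the norm $\|e^{A_bs}z\|$ is below one on $[0,\sigma(z)-\gamma]$ and above one on $[\sigma(z)+\gamma,\sigma(z)+2\gamma]$, with margins uniform in $z$. Between impulses, $\dot y=A_by+O(a)$ on bounded sets. The tests start within time $\delta$ and are $\delta$ apart. So the next event occurs after a time $\sigma(z)+o(1)$, in a direction $u=\xi(z)+o(1)$.

The preceding test was negative, so the norm at this event is $1+O(\delta)$, and the state after its impulse is $Mu+O(a+\delta)$. The argument can therefore be repeated with the same error bounds. As long as $Mu$ remains in the compact set, consecutive event directions $u,u'$ and the corresponding event times satisfy
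\begin{equation}\label{tracking}
u'=\Pi(u)+o(1),\qquad t_{k+1}-t_k=\tau+\sigma(Mu)+o(1).
\end{equation}
The product of the matrices $M_{w_j}$ between these two events is
\begin{equation}\label{between}
e^{A_b(t_{k+1}-t_k-\tau)}M=Y(u)+o(1).
\end{equation}

Fix $\varepsilon'\in(0,T)$, and take $\eta=\eta(\Lambda,\varepsilon')$ from Lemma~\ref{Lvolume}. By stability, the points $u_i$ have arbitrarily small compact neighborhoods $U_i$ in the sphere with $\Pi(U_i)\subset\operatorname{int}U_{i+1}$, where $U_{p+1}=U_1$. Choose them so that the sets $MU_i$ consist of transversal points and, for all $v_i\in U_i$,
\[
\|Y(v_p)\cdots Y(v_1)-\Lambda\|<\frac\eta2,\qquad\Big|\sum_{i=1}^p(\tau+\sigma(Mv_i))-T\Big|<\frac{\varepsilon'}2 .
\]
Each point of $U$ has a compact neighborhood from which continuous detection reaches $\operatorname{int}U_1$ after a fixed number of transversal crossings. Finitely many such neighborhoods cover $U$. By \eqref{tracking}, for small $a$ and $\delta$, the event directions of every $y\in U$ under periodic detection reach $U_1$ and then visit $U_1,\dots,U_p$ cyclically forever.

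Fix such $a$, $\delta$ and $y$, and let $j_k$ be the index of the test that starts the $k$th of these rounds. By \eqref{tracking} and \eqref{between}, we may assume that $|s_{j_{k+1}}-s_{j_k}-T|\le\varepsilon'$ and $\|P_{j_{k+1}}P_{j_k}^{-1}-\Lambda\|\le3\eta/4$. The gaps $j_{k+1}-j_k$ are bounded, so Lemma~\ref{Lvolume} applies with $S_k=I$. Since $\I_N$ is nondecreasing in $N$,
\[
\liminf\frac{\I_N}{s_N}\ge\frac{(H(\Lambda)-\varepsilon')^+}{T+\varepsilon'},
\qquad\text{and, for typical $y$,}\qquad
\limsup\frac{\I_N}{s_N}\le\frac{H(\Lambda)+\varepsilon'}{T-\varepsilon'} .
\]
A small enough choice of $\varepsilon'$ and Lemma~\ref{Loverlap} complete the proof.
\end{proof}

\begin{remark}
Stability of the cycle does not force $h_*=0$. The derivative of $\Pi(u)=Y(u)u$ contains a term from the variation of the event time, and $\Lambda$ does not. If that term is what stabilizes the cycle, periodic detection must supply the corrections in multiples of $\delta$. The corrections become small as $\delta\to0$, while their information rate does not. This resembles the small-scale chaos of quantized feedback \cite{Del,HS}, with time as the quantized variable.
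\end{remark}

\section{Illustrative Examples}\label{Sec5}

All three examples are planar and linear. We specify $A_b$ and $M$, from which $A=A_b-bI$ and $C=e^{-b\tau}M-e^{A\tau}$. In the first two, $\tau>0$ and $b\in(0,1)$ are arbitrary, and
\[
A_b=\begin{bmatrix}1&-\omega\\ \omega&1\end{bmatrix},\qquad M=e^{-2A_b}X,
\]
where $X$ is invertible and $\|X\|\le3$. Then $\|M\|\le3e^{-2}<1$, so the stability theorems of \cite{ZB} apply for small $\delta$. Every nonzero point of $\B$ is transversal. For $u=(\cos\theta,\sin\theta)^{\mathrm T}$, and with $\Pi$ written in terms of the angle,
\begin{equation}\label{family}
\sigma(Mu)=2-\ln\|Xu\|,\qquad\Pi(\theta)=\arg(Xu)-\omega\ln\|Xu\|,\qquad\det Y(u)=\frac{\det X}{\|Xu\|^2}.
\end{equation}

\subsection{Periodic detection creates entropy}
Let $\omega=1$ and $X=\left[\begin{smallmatrix}1&2\\0&2\end{smallmatrix}\right]$. Both $\arg(Xu)$ and $\ln\|Xu\|$ equal $2\theta+O(\theta^2)$, so $\Pi(0)=\Pi'(0)=0$. Thus $\theta=0$ is a stable cycle. In its basin, the inter-event times of continuous detection converge to $\tau+2$.

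Here $\Lambda=X$ and $h_*=(\ln2)/(\tau+2)$. By Theorem~\ref{Th3}, on any compact subset of the basin, every sufficiently fast periodic detection produces at least $1-\varepsilon$ bits per impulse in the long run. In the nonresonant case it almost surely produces at most $1+\varepsilon$.

\subsection{Periodic detection removes entropy}
For a large parameter $\lambda$, let $\omega=-8\lambda/3$, and let $X$ be $\mathrm{diag}(1,1/2)$ followed by the rotation through the angle $2.0875/\lambda$. Near $\theta=0$, \eqref{family} gives
\[
\Pi(\theta)=\frac{2.0875}{\lambda}+\arctan\Big(\frac{\tan\theta}2\Big)+\frac{4\lambda}3\ln\Big(1-\frac34\sin^2\theta\Big).
\]
In the coordinate $\zeta=\lambda\theta-1/4$, this map is $\zeta\mapsto1.9-\zeta^2+O(\lambda^{-2})$ on bounded sets. The limit map sends $\mathcal A=[-1.95,1.95]$ into its interior. Its orbit $-\sqrt{1.9},\,0,\,1.9,\,-1.71$ satisfies $\zeta_3<\zeta_0<\zeta_1<\zeta_2$. Both properties persist for large $\lambda$. Hence $\Pi$ has periodic orbits of all periods in $\mathcal A$ \cite{LY}, and it has positive topological entropy there \cite{BF}. Distinct periodic orbits have distinct sequences of inter-event times, because for a prescribed inter-event time the angle map is a contraction on $\mathcal A$.

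On $\mathcal A$ we also have $\det Y=1/2+O(\lambda^{-2})<1$. Fix a large $\lambda$. All these properties survive a small change of $b$ with $A$ and $C$ fixed. By Lemma~\ref{Lres}(ii), we may thus assume that all but countably many $\delta$ are nonresonant.

Let $U$ be the open set of states with $1/2<\|y\|<3/4$ whose first crossing has $|\zeta|<1$. For small $\delta$, \eqref{tracking} keeps their event directions in $\mathcal A$. By \eqref{between}, the determinants $J_j$ are then uniformly bounded, and \eqref{planar} gives $G_N=O(\ln N)$ uniformly on $U$. By \eqref{kraft}, for every small nonresonant $\delta$, the whole set $U$ generates only $e^{o(N)}$ words of length $N$.

\subsection{Resonant parameters must be excluded}
Let $\tau=\delta=\ell_1=1$, $b=\frac12\ln2$, and
\[
A_b=\begin{bmatrix}\ln2&0.1\\0&\ln2\end{bmatrix},\qquad
M_0=2\begin{bmatrix}1&0.1\\0&1\end{bmatrix},\qquad
M_1=M=\frac14\begin{bmatrix}1&-0.15\\0&2/3\end{bmatrix}.
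\]
Since $\|M_1\|<1$, Assumption~\ref{A2} holds with $K=\|M_0\|$. We have
\[
M_0M_0M_1=\begin{bmatrix}1&-1/60\\0&2/3\end{bmatrix},\qquad
M_0M_1M_0=\begin{bmatrix}1&1/60\\0&2/3\end{bmatrix}.
\]
Consider the wedge of states $y=(1+vt/60,\,t)^{\mathrm T}$ with $|v|\le2$ and $0<t\le0.01$. On it,
\[
\|y\|^2-1=t\big[v/30+t(1+v^2/3600)\big].
\]
If the test is positive, then $v\ge-1/3$, the three outcomes starting with this one are $1,0,0$, and $(v,t)$ becomes $(\frac32(v-1),\frac23t)$. If it is negative, then $v<0$, the outcomes are $0,1,0$, and $(v,t)$ becomes $(\frac32(v+1),\frac23t)$. In both cases the state is back in the wedge after three tests. All products of the two displayed matrices are bounded. Hence $G_N=O(\ln N)$ on the intersection $U$ of the wedge with $\B$, which has positive area.

For a fixed word of length $3k$ and a fixed initial $t$, the final first coordinate is a translate of the initial one and lies in an interval of length $(2/3)^kt/15$. So each cell $Z$ at stage $3k$ satisfies $\vol(Z\cap U)\le(2/3)^k$. The cells with $\vol(Z\cap U)<k^{-2}\vol Z$ cover a part of $U$ of area at most $k^{-2}\vol\B$. By the Borel--Cantelli lemma,
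\[
\I_{3k}\ge k\ln(3/2)-O(\ln k)\quad\text{almost everywhere on }U,
\]
and \eqref{main} fails. Here the trigger works as a $\beta$-encoder \cite{DDGV} with base $3/2$. As in \cite{KR2}, entropy arises without expansion.

\section{Conclusions}\label{Sec6}

We studied the information in the event times of delayed impulsive control with a periodically tested norm threshold. For linear systems that stay below a multiple of the threshold, and outside a countable set of decay rates, it is given almost everywhere, up to a sublinear error, by the Gramian of the replayed schedule. For nonlinear systems with invertible impulses, we obtained formulas for regular schedules and for fast detection near stable cycles. The examples show that continuous detection can be regular where arbitrarily fast periodic detection has positive entropy, and conversely.

Several questions remain. One is to decide at which resonant parameters the formula actually fails. Another is to remove the regularity hypothesis from Theorem~\ref{Th2}. Our proof uses a quadratic test and an exponential threshold, so general Lyapunov functions and the relative thresholds of \cite{GM} would need a replacement for Lemma~\ref{Lres}.

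\end{document}
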